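# The Robustness of Parallel Riccati Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel Riccati recursion of Laine and Tomlin reproduces the optimal LQR trajectory, but its feedback policy steers back to precomputed link points. We determine how much model error this policy tolerates for a controllable, time-invariant model, as the number $L$ of Euler steps between two link points grows at fixed duration. The errors are norm-bounded and may vary in time. They satisfy a nondegeneracy condition which is automatic for single-input plants and for unstructured errors. The margin grows like a power of $\log L$, stays of order one, or tends to zero, and two integers decide which. In the first and last cases we find the exact leading term. In particular, for controllability index $\nu\ge2$ the unstructured margin is asymptotic to an explicit constant times $(\log L)^\nu/L^{\nu-1}$. If $\nu\ge3$, the spectral radius of the link-to-link map tends to infinity for almost every fixed linear true plant. A smoothing pass removes both the unbounded margin and the blow-up.

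## I. INTRODUCTION

A trajectory optimizer which solves its LQR subproblems by Riccati recursion returns a feedback policy along with the plan. This policy must hold the real system near the plan, so its tolerance of model error matters. For the stationary continuous-time regulator, guaranteed margins are classical [3].

Laine and Tomlin [1] parallelize the recursion by cutting the horizon at link points and solving an endpoint-constrained problem up to each of them. The plan is unchanged, but the policy now tries to return to the plan exactly at every link point. On a disturbed double integrator they found that this policy had lower cost than the serial one. They also cautioned that it could demand excessive inputs. Their companion paper [2] leaves the robustness analysis of such policies to future work.

Parallel methods are meant for horizons with many steps, which often come from a small time step. This suggests a question. *If the link points are held at fixed times and the time step is refined, does the parallel policy become more or less robust, and at what rate?*

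Both outcomes occur. The answer depends on how many integrations separate the input from the place where the error enters, and from the signal on which the error depends. We prove this for time-invariant models, under the nondegeneracy condition stated below, using two ingredients. The first is a uniform expansion of the closed-loop response to a single error. The second is a pair of matching bounds on the growth of errors fed back through that response.

Section II states and proves the results. Section III compares the parallel policy with the serial and smoothed policies, works out examples, and discusses related work.

## II. THE MARGIN OF THE PARALLEL POLICY

Consider a sub-trajectory which ends at a link point. Choose the unit of time so that it has duration one, and divide it into $L$ steps of length $h=1/L$. We index time by the number $k$ of steps left, and let $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$ be deviations from the plan. Thus $x_L$ is the initial deviation and $x_0$ is the miss at the link point. The model is

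$$x_{k-1}=Fx_k+Gu_k,\qquad F=I+hA,\quad G=hB, \tag{1}$$

with stage cost $\frac h2(x_k^\top Qx_k+u_k^\top Ru_k)$. We assume that $Q\succeq0$, $R\succ0$, $(A,B)$ is controllable and $B$ has full column rank. Affine terms and the values of the link points change only the plan.

The recursion of [1] updates the endpoint residual by orthogonal projection, and uses any remaining freedom to reduce the cost. Its *parallel policy* $u_k=K_kx_k$ therefore applies the first input of the unique sequence which minimizes first $|x_0|$ and then the cost. Without disturbances, the feedback reproduces that whole sequence.

We describe model error in the structured form of [4]:

$$x_{k-1}=Fx_k+Gu_k+hDw_k,\qquad y_k=E_xx_k+E_uu_k,\qquad |w_k|\le\varepsilon|y_k|. \tag{2}$$

Here $D\ne0$, $(E_x,E_u)\neq0$, and norms are Euclidean or spectral. Equivalently, $w_k=\Delta_ky_k$ with $\|\Delta_k\|\le\varepsilon$. The difference of two trajectories under an $\varepsilon$-Lipschitz nonlinear error also satisfies (2). For a fixed level $\gamma>0$, define the link-to-link gain and the *margin* by

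$$\Gamma_L(\varepsilon)=\sup\{|x_0|:\ |x_L|\le1,\ (2)\text{ holds}\},\qquad \varepsilon_L^*=\sup\{\varepsilon:\Gamma_L(\varepsilon)\le\gamma\}.$$

Let $\mathcal R_j=\operatorname{range}[B,AB,\dots,A^{j-1}B]$, with $\mathcal R_0=0$. The controllability index $\nu$ is the least $j$ with $\mathcal R_j=\mathbb R^n$. Let $\Pi_j$ project orthogonally onto the *layer* $\mathcal R_j\ominus\mathcal R_{j-1}$. Put $A_0=\sum_j\Pi_{j+1}A\Pi_j$ and

$$U(s)=-R^{-1}B^\top e^{-A_0^\top s}W^{-1},\qquad W=\int_0^1e^{-A_0s}BR^{-1}B^\top e^{-A_0^\top s}\,ds .$$

Then $U(s)z$ is the least-energy input which steers $\dot z=A_0z+Bu$ from $z$ to $0$ in unit time. Closed forms for $U(0)$ and $U(1)$ are given in (7).

The error channel is described by the following data.

- $a$ is the least $j$ with $\operatorname{range}D\subset\mathcal R_j$.
- If $E_u\ne0$, then $b=0$ and $M=E_u$. Otherwise $b$ is the least $j$ with $E_x\mathcal R_j\ne0$, and $M=E_xA^{b-1}B$. We set $r=b+1$.
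- If $a<r$, then $N=E_xA^{b-a}D$ and $\kappa=(\varepsilon\|N\|)^{1/(r-a)}$.
- If $a\ge r$, then $N=MU(0)\Pi_aD$ and $\kappa=(\varepsilon\|N\|L^{a-r})^{1/a}$.

We call the channel *regular* if $N$ and $N_{\rm end}=MU(1)\Pi_aD$ are both nonzero. We will see that this holds whenever $M$ has full column rank. That covers every channel of a single-input plant, and the cases $y=u$, $y=x$ and $y=(x,u)$ for any plant.

**Theorem 1.** *Suppose the channel is regular, and let $L\to\infty$.*

*(a) If $a<r$, then $\log(L^r\Gamma_L(\varepsilon))\sim\kappa$ whenever $\kappa\to\infty$ and $\kappa/L\to0$. Hence*

$$\varepsilon^*_L\sim\frac{(r\log L)^{r-a}}{\|N\|}. \tag{3}$$

*(b) If $a=r$, there are constants $0<\varepsilon_-<\varepsilon_+$ with $\Gamma_L(\varepsilon_-)\to0$ and $\Gamma_L(\varepsilon_+)\to\infty$. Hence $\varepsilon_-\le\varepsilon_L^*\le\varepsilon_+$ for large $L$.*

*(c) If $a>r$, then $\log(L^a\Gamma_L(\varepsilon))\sim\pi\kappa/\sin(\pi r/a)$ whenever $\kappa\to\infty$ and $\varepsilon$ stays bounded. Hence*

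$$\varepsilon^*_L\sim\frac1{\|N\|}\Big(\frac a\pi\sin\frac{\pi r}a\Big)^{a}\,\frac{(\log L)^a}{L^{a-r}}. \tag{4}$$

The leading terms do not depend on $Q$ or $\gamma$. The next result shows that blow-up also occurs without adversarial or time-varying errors.

**Theorem 2.** *Let $\nu\ge2$. For a true plant $(\tilde A,\tilde B)$, let*

$$\Psi_L=(I+h\tilde A+h\tilde BK_1)\cdots(I+h\tilde A+h\tilde BK_L),$$

*and let $\mu_1,\dots,\mu_m$ be the eigenvalues of $U(0)\Pi_\nu\tilde B$. For Lebesgue-almost every $(\tilde A,\tilde B)$,*

$$\lim_{L\to\infty}\frac{\log|\det\Psi_L|}{L^{1-1/\nu}}=\frac{\pi}{\sin(\pi/\nu)}\sum_{p=1}^m\operatorname{Re}\mu_p^{1/\nu}, \tag{5}$$

*with principal roots. If $\nu\ge3$, then for almost every $(\tilde A,\tilde B)$ there is $c>0$ such that the spectral radius of $\Psi_L$ exceeds $\exp(cL^{1-1/\nu})$ for all large $L$.*

In the proofs $L$ is large. The constants $c,C>0$ and those in $O(\cdot)$ do not depend on $L$, $\varepsilon$ or the time indices.

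### A. Rescaling a Sub-trajectory

Let $S_\tau=\sum_j\tau^j\Pi_j$. Scaling the layers in this way is a standard device for short-time control [5].

**Lemma 1.** *Start the undisturbed closed loop at $x_k$, where $1\le k\le L$. Put $\tau=kh$ and $z=S_\tau^{-1}x_k$. Then, for $0\le i<k$ and $1\le j\le k$,*

$$u_{k-i}=U(i/k)z+O\big((k^{-1}+\tau)|z|\big),\qquad |S_{jh}^{-1}x_j|\le C|z| .$$

*Proof.* Put $z_i=S_\tau^{-1}x_{k-i}$ and $v_i=u_{k-i}$. Then $z_{i+1}=\Phi z_i+Bv_i/k$, where $\Phi=I+A_\tau/k$ and

$$A_\tau=\tau S_\tau^{-1}AS_\tau=\sum_{l\le j+1}\tau^{1+j-l}\Pi_lA\Pi_j=A_0+O(\tau).$$

The cost is proportional to $\frac1k\sum_{i<k}(z_i^\top Q_\tau z_i+v_i^\top Rv_i)$, with $Q_\tau=S_\tau QS_\tau=O(\tau^2)$. For every $\tau\in[0,1]$ we have $A_\tau\mathcal R_j\subset\mathcal R_{j+1}$ and $\Pi_jA_\tau^{j-1}B=\Pi_jA^{j-1}B$. So $(A_\tau,B)$ has the same subspaces $\mathcal R_j$ as $(A,B)$, and is controllable.

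The attainable endpoints form the set $F^kx_k+\mathcal R_k$. Minimizing $|x_0|$ therefore means requiring $x_0\perp\mathcal R_k$, or equivalently $z_k\perp\mathcal R_k$. For fixed $k$ this gives a strictly convex quadratic program with a surjective constraint, whose data are continuous on $0\le\tau\le1$. Its solution is $O(|z|)$. This proves the lemma for $k\le k_*$, for any constant $k_*$.

Now let $k\ge k_*$, with $k_*\ge\nu$ large. The powers $\Phi^{\pm i}$, $i\le k$, are bounded, and the constraint is

$$z+\frac1k\sum_{i<k}\Phi^{-i-1}Bv_i=0. \tag{6}$$

Its Gramian $W_{k,\tau}=\frac1k\sum_{i<k}\Phi^{-i-1}BR^{-1}B^\top(\Phi^\top)^{-i-1}$ is within $O(1/k)$ of the continuous Gramian of $(A_\tau,B)$. It is thus uniformly positive definite and equals $W+O(k^{-1}+\tau)$.

The least-energy solution of (6) is $O(|z|)$. Comparing costs with it, the optimal input has $\frac1k\sum|v_i|^2=O(|z|^2)$, so all $z_i$ are $O(|z|)$. If $\lambda$ is the multiplier of (6), stationarity reads

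$$Rv_i=-B^\top(\Phi^\top)^{-i-1}\lambda-\frac1k\sum_{i<l<k}B^\top(\Phi^\top)^{l-i-1}Q_\tau z_l .$$

The last term is $O(\tau^2|z|)$. Substitution into (6) gives $\lambda=W_{k,\tau}^{-1}z+O(\tau^2|z|)$, and the formula for $u_{k-i}$ follows.

For $j\ge k_*$, equation (6) with $j$ in place of $k$ bounds $S_{jh}^{-1}x_j$ by a constant times the largest input. For $j<k_*$, apply the first case starting from $x_{k_*}$. ∎

*The limiting gains.* We compute $U$ by splitting $(A_0,B)$ into chains of integrators, as in the Brunovský form [6]. The kernels of $A_0^jB$ increase from $0$ to $\mathbb R^m$. Choose an $R$-orthonormal basis $f_1,\dots,f_m$ adapted to them, and let $n_i$ be the least $j$ with $A_0^jBf_i=0$. The vectors $z_{ij}=A_0^{j-1}Bf_i$ with $n_i\ge j$ form a basis of layer $j$, and the least-energy problem separates over $i$.

From the initial state $z_{ij}$, the optimal input is $u(s)f_i$. Here $u$ is the polynomial of degree below $n_i$ which satisfies $\int_0^1up=(-1)^jp^{(j-1)}(0)$ for all polynomials $p$ of degree below $n_i$. In terms of Legendre polynomials,

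$$u(s)=-\sum_{l=j-1}^{n_i-1}\frac{(2l+1)\,(l+j-1)!}{(j-1)!\,(l-j+1)!}\,P_l(1-2s).$$

The sum telescopes at $s=0$ and at $s=1$, giving

$$U(0)z_{ij}=-\frac{n_i}{j}\beta_{ij}f_i,\qquad U(1)z_{ij}=(-1)^{n_i}\beta_{ij}f_i,\qquad \beta_{ij}=\frac{(n_i+j-1)!}{(j-1)!\,(n_i-j)!}. \tag{7}$$

Both matrices are thus injective on each layer. Also $\Pi_aD=\Pi_aA^{a-1}BY$ for some $Y\neq0$, and when $a<r$ this gives $N=MY$. Hence the channel is regular if $M$ has full column rank.

### B. Response to a Single Error

Normalize the signals in (2) by $\eta_j=y_j/(jh)^b$ and $e_j=w_j/(\varepsilon(jh)^b)$. An error sequence is admissible exactly when $|e_j|\le|\eta_j|$ for all $j$. By superposition,

$$\eta_j=\eta_j^0+\sum_{k=j}^{L-1}J_{j,k}\,e_{k+1},\qquad 1\le j\le L, \tag{8}$$

where $\eta^0$ is the undisturbed response. Set $\hat N=N/\|N\|$ and

$$(q,\ \rho_k,\ \chi)=\begin{cases}(r-a,\ \kappa h,\ 0),&a<r,\\ (r,\ (\kappa/k)^{a/r},\ 1),&a\ge r.\end{cases}$$

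In both cases $\rho_k$ is nonincreasing in $k$, and $(k\rho_k)^q=\varepsilon\|N\|(kh)^{r-a}$.

**Lemma 2.** *(a) With $i=k-j$,*

$$J_{j,k}=\rho_k^q\binom i{q-1}\Big[\hat N+O\Big(\frac{i+1}k+\chi kh\Big)\Big]+O(\chi\varepsilon h). \tag{9}$$

*(b) For $k\ge\nu$,*

$$J_{1,k}=\varepsilon h(kh)^{b-a}\big[(-1)^bN_{\rm end}+O(k^{-1}+kh)\big].$$

*(c) We have $|\eta_j^0|\le C|x_L|$. For each unit vector $\xi\in\operatorname{range}N$ there are $\delta_0>0$ and initial states $x_L=O(1)$ such that $\xi^\top\eta_j^0\ge1$ for all $j\ge(1-\delta_0)L$ if $a<r$, and for all $j\le\delta_0L$ if $a\ge r$.*

*(d) Taking suprema over $|x_L|\le1$ and admissible errors,*

$$c\,\varepsilon h^r\sup|\eta_1|\le\Gamma_L(\varepsilon)\le C\varepsilon h^r\sup\max_j|\eta_j| .$$

*Proof.* (a) Since $E_xS_{jh}=O((jh)^b)$, the trajectory in Lemma 1 has $|\eta_j|\le C|z|$. An error $w_{k+1}=w$ starts such a trajectory at $x_k=hDw$, for which $z=h(kh)^{-a}(\Pi_aD+O(kh))w$. Therefore

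$$\|J_{j,k}\|\le C\varepsilon h^{r-a}k^{b-a}, \tag{10}$$

$$u_{k-l}=h(kh)^{-a}\Big[U(0)\Pi_aD+O\Big(\frac{l+1}k+kh\Big)\Big]w .$$

For $b\ge1$, the binomial theorem gives $E_xF^pG=h^b\binom p{b-1}[M+O(ph)]$ for $p\le L$. Also $\sum_{p<i}\binom p{b-1}=\binom ib$. Variation of constants then yields

$$y_j=hE_xF^iDw+h^{r-a}k^{-a}\binom ib\Big[MU(0)\Pi_aD+O\Big(\frac{i+1}k+kh\Big)\Big]w. \tag{11}$$

This also holds for $b=0$, where the leading part of the bracket comes from $E_uu_j$.

If $a\ge r$, the first term of (11) is $O(h|w|)$. If $a<r$, then $E_xA^sD=0$ for $s<q-1$, so the first term is $h^q\binom i{q-1}[N+O(ih)]w$. In that case the second term is $O\big(h^q\binom i{q-1}(i/k)^a|w|\big)$. Since $ih\le i/k$, the matrix in (11), multiplied by $\varepsilon$, has the form (9) in both cases.

To obtain $J_{j,k}$ we must also multiply by $((k+1)/j)^b$. If $i\le k/2$ or $i<b$, this factor is $1+O((i+1)/k)$ and preserves the form (9). Otherwise $\binom i{q-1}\ge ck^{q-1}$ and $(i+1)/k\ge1/2$, so (9) follows from (10).

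(b) The trajectory ends at $x_0=0$, so

$$y_1=(E_u-E_xF^{-1}G)u_1=(-h)^b(M+O(h))u_1 .$$

Apply Lemma 1 with $i=k-1$.

(c) The upper bound is Lemma 1 with $k=L$. If $a<r$, choose $x_L$ with $E_xx_L=2\xi$. The inputs are bounded, so $\eta^0_j=2\xi+O(1-jh)$ for $jh\ge1/2$.

If $a\ge r$, choose $u_*$ with $(-1)^bMu_*=2\,b!\,\xi$, and choose $\lambda_0$ with $-R^{-1}B^\top\lambda_0=u_*$. Run the optimality conditions backward from $x_0=0$:

$$u_k=-R^{-1}B^\top\lambda_{k-1},\qquad x_k=F^{-1}(x_{k-1}-Gu_k),\qquad\lambda_k=F^\top\lambda_{k-1}+hQx_k .$$

By convexity this is a closed-loop trajectory. It has $x_L=O(1)$ and $u_k=u_*+O(kh)$. Expanding $x_j=-\sum_{l=1}^jF^{-l}Gu_{j-l+1}$ for small $jh$ gives

$$\eta_j^0=(-1)^bj^{-b}\binom{j+b-1}bMu_*+O(jh).$$

Hence $\xi^\top\eta_j^0\ge2-O(jh)$.

(d) The initial state and the errors $w_k$ with $k>\nu$ contribute nothing directly to $x_0$. Each remaining $w_k$ contributes an orthogonal projection of $hF^{k-1}Dw_k$. This gives the upper bound. For the lower bound, take $w_1=\pm\varepsilon|y_1|v_0$, where $v_0$ is a unit vector with $|Dv_0|=\|D\|$. One of the two signs gives $|x_0|\ge\|D\|\varepsilon h^r|\eta_1|$. ∎

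### C. Growth of the Errors

Both bounds on the solution of (8) use the following inequality.

**Lemma 3.** *Let $q\ge1$ be an integer and $0\le\sigma_k\le p_k$, with $\sigma_k$ nonincreasing. Then*

$$\sum_{k=j}^{k_1-1}\sigma_k^q\binom{k-j}{q-1}\prod_{l=j}^k(1+p_l)^{-1}\le1-\prod_{l=j}^{k_1-1}(1+p_l)^{-1}.$$

*Proof.* Perform independent trials $l=j,\dots,k_1-1$ with success probabilities $p_l/(1+p_l)$. The term with index $k$ is at most the probability that the $q$-th success occurs at trial $k$. These events are disjoint, and each requires at least one success. ∎

*Upper bounds in Theorem 1.* Fix $0<\theta<1$. Since $(i+1)\binom i{q-1}=q\binom i{q-1}+q\binom iq$, equation (9) gives

$$\|J_{j,k}\|\le\sum_{s=1}^5\alpha_s\,\sigma_{s,k}^{q_s}\binom i{q_s-1}.$$

Here $\alpha_1=\theta^q$, the other weights are $(1-\theta^q)/4$, the orders are $(q_s)=(q,q,q+1,q,1)$, and

$$\sigma_{1,k}=\frac{\rho_k}\theta,\qquad\sigma_{2,k}=C\Big(\frac{\rho_k^q}k\Big)^{1/q},\qquad\sigma_{3,k}=C\Big(\frac{\rho_k^q}k\Big)^{1/(q+1)},$$

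$$\sigma_{4,k}=C\chi\rho_k(kh)^{1/q},\qquad\sigma_{5,k}=C\chi\varepsilon h .$$

All five sequences are nonincreasing, and the weights sum to one. Put $p_k=\max_s\sigma_{s,k}$ and $f=\max_j|\eta_j^0|$. Downward induction on $j$ in (8), using Lemma 3 for each $s$, gives $|\eta_j|\le f\prod_{l=j}^{L-1}(1+p_l)$. Thus, for $|x_L|\le1$,

$$\log\max_j|\eta_j|\le C+\Sigma_1+\dots+\Sigma_5,\qquad\Sigma_s=\sum_{k<L}\log(1+\sigma_{s,k}). \tag{12}$$

If $a<r$, then $\Sigma_1\le\kappa/\theta$, $\Sigma_2=o(\kappa)$, $\Sigma_3=O(\kappa^{q/(q+1)})$ and $\Sigma_4=\Sigma_5=0$.

If $a=r$ and $\varepsilon\le1$, the right side of (12) is at most $C+C\varepsilon^{1/(r+1)}\log L$. By Lemma 2(d), $\Gamma_L(\varepsilon)\to0$ for small fixed $\varepsilon$.

If $a>r$, we compare the sums with

$$\int_0^\infty\log(1+x^{-\alpha})\,dx=\frac\pi{\sin(\pi/\alpha)},\qquad\alpha>1. \tag{13}$$

This gives $\Sigma_1\le\theta^{-r/a}\pi\kappa/\sin(\pi r/a)$ and $\Sigma_2+\Sigma_3=O(\kappa^{a/(a+1)})$. Next, $\sigma_{4,k}=(\kappa'/k)^{(a-1)/r}$ with $\kappa'=C\kappa(\kappa h)^{1/(a-1)}$. Since $\log(1+x^\alpha)\le\alpha x$ for $\alpha\ge1$, and $\kappa h=O(L^{-r/a})$, we get $\Sigma_4=O(\kappa'\log L)=o(\kappa)$. Finally $\Sigma_5=O(1)$.

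The factor $\varepsilon h^r$ in Lemma 2(d) equals $L^{-r}e^{o(\kappa)}$ when $a<r$, and $L^{-a}e^{o(\kappa)}$ when $a>r$. Letting $\theta\to1$ proves the upper bounds.

*Lower bounds in Theorem 1.* We prescribe a growing error sequence and check that it is admissible. Fix $0<\theta<1$ and a large $\Lambda$, and choose a window $k_2\le j\le k_1$ as follows.

| Case | $k_2$ | $k_1$ |
|---|---|---|
| $a<r$ | $\lceil L/\Lambda\rceil$ | $L$ |
| $a=r$ | $\lceil L^{1/3}\rceil$ | $\lfloor L^{2/3}\rfloor$ |
| $a>r$ | $\lceil\kappa/\Lambda\rceil$ | $\lfloor\Lambda\kappa\rfloor$ |

When $a=r$, take $\kappa$ to be a sufficiently large constant. In the other cases assume the hypotheses of Theorem 1. Then $\rho_k$ is bounded on the window, uniformly in $L$. Define

$$\omega=\max_{k_2\le k\le k_1}\Big(\frac1k+\frac1{k\rho_k}+\chi kh+\frac{\chi\varepsilon h}{\rho_k}\Big).$$

It tends to $0$ if $a\ne r$, and to $1/\kappa$ if $a=r$. So we may assume that it is as small as needed.

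**Lemma 4.** *Fix a unit vector $v$ with $|\hat Nv|>\theta^q$. There is a constant $g_*>0$ such that, for large $L$, the errors*

$$e_j=g_jv,\qquad g_j=g_*\prod_{l=j}^{k_1-1}(1+\theta\rho_l),\qquad k_2\le j\le k_1,$$

*with $e_j=0$ elsewhere, are admissible for some $x_L=O(1)$.*

*Proof.* Write $\theta^{-q}|\hat Nv|=1+3\delta$. Take $x_L$ from Lemma 2(c) with $\xi=\hat Nv/|\hat Nv|$. For $j$ in the window, (8) and (9) give

$$\frac{\xi^\top(\eta_j-\eta_j^0)}{g_j}=|\hat Nv|\,T_j+O(\omega),\qquad T_j=\sum_{k=j}^{k_1-1}\rho_k^q\binom{k-j}{q-1}\prod_{l=j}^k(1+\theta\rho_l)^{-1}. \tag{14}$$

Indeed, the remainder in (9) is at most $C\omega\big[\rho_k^q\binom i{q-1}+\rho_k^{q+1}\binom iq+\rho_k\big]$, and Lemma 3 applies to each part with $\sigma_k=p_k=\theta\rho_k$.

Let $I_j=\lceil C_1(1+1/\rho_j)\rceil$, so that $I_j/j\le(C_1+1)\omega$. Suppose first that $j+I_j\le k_1$. Keep the first $I_j$ terms of $T_j$, and use $\rho_l\le\rho_j$ and $\rho_k^q\ge(1+I_j/j)^{-a}\rho_j^q$. This shows that $\theta^q(1+I_j/j)^aT_j$ is at least the probability of $q$ or more successes in $I_j$ trials of success probability $\theta\rho_j/(1+\theta\rho_j)$. Markov's inequality for the waiting time gives

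$$T_j\ge\theta^{-q}(1+I_j/j)^{-a}\Big(1-\frac q{\theta C_1}\Big).$$

Choose $C_1$ large and then $\omega$ small. By (14),

$$\xi^\top(\eta_j-\eta_j^0)\ge(1+\delta)g_j. \tag{15}$$

Suppose instead that $j+I_j>k_1$. Then $g_j\le g_*\exp((C_1+1)(1+\rho_j))$, which is at most $1/2$ for a suitable $g_*$. Since $T_j\ge0$, equation (14) gives $\xi^\top(\eta_j-\eta_j^0)\ge-g_j$.

In both situations $|\eta_j|\ge g_j$, provided $\xi^\top\eta_j^0\ge1$. By Lemma 2(c), this leaves only the case $a<r$ and $j<(1-\delta_0)L$. There $g_j\ge g_*(1+\theta\kappa h)^{\delta_0L}\to\infty$. So (15) applies, and $\delta g_j\ge|\eta_j^0|$. Again $|\eta_j|\ge g_j$. ∎

It remains to carry this growth to the link point. Since $N_{\rm end}\ne0$, we may choose $v$ in Lemma 4 with $N_{\rm end}v\ne0$. By causality, the errors remain admissible if we set $e_j=0$ for $j<2k_2$. The values of $\eta_1$ for the full and truncated sequences differ by

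$$\sum_{j=k_2}^{2k_2-1}g_jJ_{1,j-1}v .$$

For large $\Lambda$ and $L$, both $1/k_2$ and $k_2h$ are small. By Lemma 2(b), the component of this sum along $(-1)^bN_{\rm end}v$ is at least $c\,\varepsilon(k_2h)^{r-a}g_{2k_2}$. Moreover $\varepsilon\|N\|(k_2h)^{r-a}=(k_2\rho_{k_2})^q\ge1$. One of the two sequences therefore has

$$\log|\eta_1|\ge\sum_{l=2k_2}^{k_1-1}\log(1+\theta\rho_l)-C .$$

In the cases $a<r$, $a=r$ and $a>r$, this sum is asymptotic to

$$\theta\kappa\Big(1-\frac2\Lambda\Big),\qquad\frac{\theta\kappa}3\log L,\qquad\kappa\int_{2/\Lambda}^\Lambda\log(1+\theta x^{-a/r})\,dx,$$

respectively. Apply Lemma 2(d). If $a=r$, we get $\Gamma_L\to\infty$ once $\kappa$ is also larger than $3r/\theta$. In the other cases, let $\Lambda\to\infty$ and $\theta\to1$, and use (13).

Finally, set $\varepsilon$ equal to $1\pm\delta$ times the right side of (3) or (4), for any $0<\delta<1$. The growth laws give $\Gamma_L\to\infty$ for the upper sign and $\Gamma_L\to0$ for the lower sign. Since $\Gamma_L$ is nondecreasing, Theorem 1 follows. ∎

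### D. A Fixed True Plant

We now prove Theorem 2. Constants may depend on $(\tilde A,\tilde B)$. Put $\tilde F=I+h\tilde A$ and $d_k=\det(\tilde F+h\tilde BK_k)$. By Lemma 1, $\|K_k\|\le CL^\nu$, so $|d_k|\le L^C$.

We first exclude very small factors. If $\tilde A$ is replaced by $\tilde A+sI$, then $d_k/h^n$ is a monic polynomial in $s$ of degree $n$. Hence $|d_k|\ge L^{-4n}$ for all $k\le L$, unless $s$ lies within $L^{-3}$ of one of $nL$ roots. The excluded real values have measure at most $2nL^{-2}$. By the Borel–Cantelli lemma and Fubini's theorem, almost every plant satisfies

$$\max_{k\le L}\big|\log|d_k|\big|=O(\log L). \tag{16}$$

Fix such a plant. In this subsection let $\kappa=L^{1-1/\nu}$ and $X=U(0)\Pi_\nu\tilde B$. We have $d_k=\det\tilde F\cdot\det(I_m+Z_k)$, where by Lemma 1

$$Z_k=hK_k\tilde F^{-1}\tilde B=(\kappa/k)^\nu\big[X+O(k^{-1}+kh)\big].$$

The factors $\det\tilde F$ contribute $O(1)$ to $\log|\det\Psi_L|$. For large $\Lambda$, the factors $\det(I+Z_k)$ with $k>\Lambda\kappa$ contribute $O(\kappa\Lambda^{1-\nu})$.

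For $k\le\Lambda\kappa$ we compare with

$$\varphi(x)=\det(I+x^{-\nu}X)=\prod_p(1+\mu_px^{-\nu}).$$

Fix a small $\zeta>0$. Discard those $k$ for which $k/\kappa$ is within $\kappa^{-\zeta}$ of $0$ or of a positive zero of $\varphi$. There are $O(\kappa^{1-\zeta})$ of them, so by (16) they contribute $o(\kappa)$. For the remaining $k$ we have $|\varphi(k/\kappa)|\ge c\kappa^{-m\zeta}$. Since $\kappa h=\kappa^{-1/(\nu-1)}$, we also have

$$|\det(I+Z_k)-\varphi(k/\kappa)|\le C\kappa^{m\nu\zeta}\big(\kappa^{\zeta-1}+\kappa^{-1/(\nu-1)}\big)=o(\kappa^{-m\zeta})$$

if $\zeta$ is small enough. Thus $\log|\det(I+Z_k)|=\log|\varphi(k/\kappa)|+o(1)$, uniformly over these $k$.

The function $\log|\varphi|$ is integrable and piecewise monotone on $(0,\Lambda]$, so its Riemann sums over the remaining points converge to its integral. Letting $\Lambda\to\infty$ gives

$$\kappa^{-1}\log|\det\Psi_L|\to\sum_p\int_0^\infty\log|1+\mu_px^{-\nu}|\,dx .$$

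For $\mu>0$, equation (13) gives $\int_0^\infty\log(1+\mu x^{-\nu})\,dx=\pi\mu^{1/\nu}/\sin(\pi/\nu)$. This identity extends analytically to $\mu\notin(-\infty,0]$, and its real part extends by continuity to all $\mu$. That proves (5).

If $\nu\ge3$, then $\operatorname{Re}\mu^{1/\nu}\ge|\mu|^{1/\nu}\cos(\pi/\nu)>0$ for $\mu\ne0$. By (7), $U(0)\Pi_\nu\ne0$, so $\operatorname{tr}X\ne0$ for almost every $\tilde B$. The limit (5) is then positive, and the spectral radius is at least $|\det\Psi_L|^{1/n}$. ∎

### E. Recap

With time $\tau$ left, the policy corrects an error in layer $a$ with gain of order $\tau^{-a}$. The correction returns to the source of the error through $r$ integrations. If $a<r$, this loop weakens near the link point, and the endpoint constraint suppresses the miss by a factor of order $L^{-r}$. If $a>r$, the loop strengthens, and errors can grow exponentially over a final stretch of order $\kappa$ steps. The margin is reached when this growth cancels the suppression.

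## III. EVALUATION

In this section we compare the three policies of [1] and evaluate the margins on simple plants.

### A. Parallel vs. Serial and Smoothed Policies

Fix the number of sub-trajectories and the terminal weight of the global problem. The smoothed policy of [1] drops the endpoint constraint and uses the cost-to-go of the next sub-trajectory as terminal cost.

**Proposition 3.** *For the serial and smoothed policies, the following hold for large $L$.*

*(a) $\Gamma_L(0)\le C$ and $\Gamma_L(\varepsilon)\le\Gamma_L(0)+C\varepsilon e^{C\varepsilon}$.*

*(b) If $a<r$ and $N\ne0$, then $\log\Gamma_L(\varepsilon)\sim\kappa$ whenever $\kappa\to\infty$ and $\kappa/L\to0$. In particular the margin stays bounded.*

*(c) Suppose $Q\succ0$ and the next sub-trajectory also ends at a link point. Then the smoothed link-to-link map has spectral radius below one for all true plants in a neighborhood of $(A,B)$ which does not depend on $L$.*

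*Proof.* The terminal weights are bounded, by Lemma 1 when they come from a constrained sub-trajectory. Comparison with the zero input then bounds every value Hessian $V$. Hence the gains $-(R+hB^\top VB)^{-1}B^\top VF$ are bounded, and (a) follows from Gronwall's inequality.

For (b), use $\eta=y$ and $e=w/\varepsilon$ in (8). With $\bar A_l=A+BK_l$, the kernel is

$$J_{j,k}=\varepsilon hE_x(I+h\bar A_{j+1})\cdots(I+h\bar A_k)D.$$

Each $\bar A_l$ maps $\mathcal R_s$ into $\mathcal R_{s+1}$ and agrees with $A$ modulo $\mathcal R_1$. On expanding the product, terms with fewer than $q-1$ factors $\bar A_l$ vanish, and each term with exactly $q-1$ contributes $\varepsilon h^qN$. So (9) holds with $\chi=0$. Lemma 2(c) holds as before.

The bound (12) and Lemma 4 use only these facts. Since $|x_0|\le C(1+\varepsilon\max_j|y_j|)$, (12) gives the upper bound. Lemma 4 gives $|y_{k_2}|\ge g_{k_2}$. If the errors are switched off from step $k_2$ on, boundedness of the gains gives $|x_0|\ge c|x_{k_2}|\ge cg_{k_2}$. Letting $\Lambda\to\infty$ and $\theta\to1$ proves the lower bound.

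For (c), let $\frac12x^\top Vx$ be the constrained cost of a whole sub-trajectory. The constrained input is feasible in the smoothed problem and has zero terminal cost. The smoothed running cost is at least $c|x_L|^2$, because $Q\succ0$ and the gains are bounded. Therefore

$$x_0^\top Vx_0+c|x_L|^2\le x_L^\top Vx_L .$$

It follows that $cI\preceq V\preceq CI$, and that the nominal map contracts the $V$-norm uniformly in $L$. The map is also locally Lipschitz in the plant, uniformly in $L$. ∎

The endpoint constraint is therefore responsible both for the unbounded margin in Theorem 1(a) and for the blow-up in Theorems 1(c) and 2.

### B. Examples

Table I applies Theorem 1 and (7) to the double integrator, and to the linearized cart-pole $\ddot p=u$, $\ddot\vartheta=\vartheta-u$. For the cart-pole channel shown, $D=-A^2B$ and $\|N\|=480$.

**Table I.** Leading term of the margin of the parallel policy.

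| Plant | Error enters | Error depends on | $(a,r)$ | Margin |
|---|---|---|---|---|
| Double integrator | acceleration | position | $(1,3)$ | $9\log^2L$ |
| Double integrator | acceleration | velocity | $(1,2)$ | $2\log L$ |
| Double integrator | acceleration | input | $(1,1)$ | order one |
| Double integrator | rate of position | input | $(2,1)$ | $\dfrac{2\log^2L}{3\pi^2L}$ |
| Cart-pole | angular acceleration | input | $(3,1)$ | $\dfrac{27\sqrt3\,\log^3L}{1280\,\pi^3L^2}$ |

The experiment in [1] uses the channel in the first row, which is the most favorable one in the table. Its disturbance is not scaled by the time step, so our results do not predict the particular costs reported there.

For unstructured errors take $D=I$ and $y=(x,u)$, so that $a=\nu$ and $r=1$. Let $R=I$, and let $\sigma$ be the smallest nonzero singular value of $\Pi_\nu A^{\nu-1}B$. For $\nu\ge2$, equations (4) and (7) give

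$$\varepsilon_L^*\sim\sigma\,\frac{(\nu-1)!}{(2\nu-1)!}\Big(\frac\nu\pi\sin\frac\pi\nu\Big)^{\nu}\frac{(\log L)^\nu}{L^{\nu-1}} .$$

A controllable model with the dimensions timed in [1], $n=40$ and $m=10$, has $\nu\ge4$. Its unstructured margin is thus $O(\log^4L/L^3)$, and the blow-up of Theorem 2 applies to it.

### C. Other Work

Later parallel solvers use associative scans [7], co-state parameters [8], or fixed-end subproblems [9]. Our results concern the execution of endpoint-constrained gains as feedback. They do not affect the computed trajectory, or any solver which recovers the serial gains.

The closest analyses concern controllers whose gains are singular at a deadline. In continuous time, prescribed-time controllers reject matched and triangular uncertainty [10], [11]. This is the qualitative counterpart of Theorem 1(a). On the negative side, guidance loops can diverge near interception [12], and prescribed-time controllers are sensitive to measurement noise [13]. Haimovich et al. [14] show that sampled implementations can diverge under uncertainty, even when the samples accumulate at the deadline. Abdel Aal et al. [15] bound the terminal accuracy available with bounded gains, and Couthures et al. [16] compute worst cases of perturbed finite-horizon LQR by performance estimation.

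To our knowledge, these works contain neither the classification by $(a,r)$, nor the sharp margins (3) and (4), nor the almost-everywhere law (5).

## IV. CONCLUSION

For time-invariant models and regular error channels, we have determined how the margin of the parallel Riccati policy scales as the time step shrinks. It is unbounded when $a<r$, of order one when $a=r$, and vanishing when $a>r$. When the controllability index is at least three, repeated use of the policy at a sufficiently small time step destabilizes almost every linear true plant. For positive definite state cost, the smoothing pass of [1] restores a fixed neighborhood of stabilized plants.

The results are asymptotic and give no error estimate at a particular $L$. We have not determined the constant in the case $a=r$, or treated time-varying nominal models.
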